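# Learning with Missing Features: A Vanishing Approximation Gap at Nearly Linear Cost per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier may lose some of the features it was trained on. Dekel and Shamir (2008) model this with an adversary who deletes features of bounded total value, and they obtain a linear program with exponentially many constraints. For instances in the unit cube, they approximate its value to within $C/\gamma$, where $C$ bounds the weights and $\gamma$ is the margin. We reduce this gap to $\varepsilon C/\gamma$ for arbitrary non-negative feature values, without changing the adversary's budget. First, we give a deterministic algorithm that solves the adversary's knapsack problem to within $\varepsilon$ times the largest profit of a single item, using $\tilde O(n+\varepsilon^{-4})$ arithmetic operations. Second, we use it inside a Perceptron. Given $m$ examples with $n$ features, the resulting randomized algorithm always returns a feasible point. It attains the smaller gap with any fixed confidence in $\tilde O((m+n^2/\varepsilon^2)(n+\varepsilon^{-4}))$ operations. This is nearly linear in the size of the data when $m\ge n^2/\varepsilon^2$ and $\varepsilon\ge n^{-1/4}$.

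## 1. Introduction

A classifier is usually trained on more complete data than it will see later. Consider a system that detects faults in a power plant from the readings of many sensors. While the training set is recorded, every sensor is kept in working order. In service, some sensors fail, and an exposed sensor fails more easily than a shielded one. We would like to train the system so that it tolerates any plausible combination of failures.

Dekel and Shamir (2008) capture this situation by giving each feature a value and giving an adversary a budget to spend on deletions. Training becomes a linear program (LP) with one constraint for each example and each affordable deletion. Their main theorem replaces this program with one of size $O(mn)$. The replacement is exact for feature values in $\{0,1\}$ and an integer budget. For general values and bounded instances, it overestimates the optimum by at most $C/\gamma$.

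This gap is the price of one feature, which the smaller LP allows the adversary to delete fractionally. It is not an artifact of the analysis, as we show in Sec. 2.3. To reduce it, we must solve a knapsack problem with an error smaller than the profit of one item. Standard approximation schemes can do so in polynomial time. However, the optimal profit may be $n$ times that of one item, so they must be run with relative error $\varepsilon/n$. Their cost per example is then roughly quadratic in $n$.

We show that nearly linear cost per example suffices for every $\varepsilon\ge n^{-1/4}$. The reason is a structural property of the knapsack problem. A nearly optimal solution may have to differ from the greedy solution in very many items. Nevertheless, for some nearly optimal solution, one multiplier $\theta=O(1/\varepsilon)$ brings the profits of all these items close to integers, with a *total* distance that is only polylogarithmic. We can find such a multiplier quickly. It reduces the instance to $\tilde O(1/\varepsilon)$ types of items, and the remaining work depends only polylogarithmically on $n$.

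### 1.1. Related Work

Globerson and Roweis (2006) study an adversary who deletes a fixed number of features. Non-uniform values and the $C/\gamma$ bound are due to Dekel and Shamir (2008); see also (Dekel et al., 2010). We borrow their projected Perceptron and their use of online-to-batch conversion (Cesa-Bianchi et al., 2004). That part of our argument is standard. Our contribution is the procedure that plays the adversary.

Bienstock (2008) gives LP relaxations of the knapsack problem with small relative error, but their size is exponential in the inverse of that error. Chen et al. (2024) and Mao (2024) achieve relative error $\varepsilon$ in time $\tilde O(n+\varepsilon^{-2})$. Bringmann (2024) and Jin (2024) solve instances with small integer entries exactly. For the additive error that we need, either route costs $\tilde O(n^2/\varepsilon^2)$. Chen et al. (2026) lower the exponent $2$ to that of $(\min,+)$-convolution, for which they report the value $1.961$ on polynomially bounded integers. For constant $\varepsilon$, our algorithm saves almost a factor of $n$ over these bounds.

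Exchange arguments based on subset sums were developed by Jin (2019), Deng et al. (2023) and others. The closest work is that of Chen et al. (2026). They prove that if short subset sums miss an arc of the circle, then a constant fraction of the items lie near an arithmetic progression, and they describe such items by integer tags and residuals. We use the same description. We need a different inverse statement, in which one frequency controls an entire exchange of unrestricted size. Its proof uses the Fourier method of Halász (1977) and a dissociativity argument in the spirit of Chang (2002). Our rounding of LP solutions follows the proximity arguments of Eisenbrand and Weismantel (2020) and Polak et al. (2021). Combining a dynamic program for some items with a two-constraint LP for the rest is familiar from knapsack with a cardinality constraint (Li & Lee, 2020).

## 2. The Linear Program and Its Approximation

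We write $[n]=\{1,\dots,n\}$ and $[u]_+=\max\{u,0\}$. For a vector $\mathbf f$ and an index set $X$, we write $f(X)=\sum_{j\in X}f_j$. Running times count arithmetic operations, comparisons and roundings of real numbers. The notation $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$.

### 2.1. Deleting Features under a Budget

We are given examples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{\pm1\}$ for $i\in[m]$, feature values $v_j\ge0$, and a budget $0\le N<v([n])$. Set $P=v([n])-N$. A set $J$ of surviving features is *admissible* if $v([n]\setminus J)\le N$. For a classifier $(\mathbf w,b)$ and a margin $\gamma>0$, define

$$g_{i,J}(\mathbf w,b)=\frac{\gamma\, v(J)}{P}-y_i\Big(b+\sum_{j\in J}w_jx_{i,j}\Big).$$

The training problem, which is Eq. (3) of Dekel and Shamir (2008), is

$$
\begin{aligned}
\min_{\mathbf w,b,\boldsymbol\xi}\quad&\frac1{m\gamma}\sum_{i=1}^m\xi_i\\
\text{s.t.}\quad&\xi_i\ge g_{i,J}(\mathbf w,b)\quad\text{for all }i\text{ and all admissible }J,\\
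&\boldsymbol\xi\ge0,\qquad\|\mathbf w\|_\infty\le C .
\end{aligned}\tag{1}
$$

The smallest feasible slack is $\ell_i(\mathbf w,b)=[\max_J g_{i,J}(\mathbf w,b)]_+$. The objective value of any feasible point bounds from above the fraction of training examples on which the adversary can force a mistake.

### 2.2. A Tighter Approximation

The polynomial LP of Dekel and Shamir amounts to letting the indicator vector of $J$ range over $[0,1]^n$. By their Thm. 1, it yields a feasible point of Eq. (1) within $C/\gamma$ of optimal, provided that the instances have norm at most $1$. We use the weakest usual form of this assumption, a bound on the $L_\infty$ norm.

**Theorem 1.** *Assume that $\|\mathbf x_i\|_\infty\le1$ for all $i$, and let $R=\max\{1,\max_i\|\mathbf x_i\|_2\}\le\sqrt n$. For any $\varepsilon,\delta\in(0,1)$, there is a randomized algorithm that always returns a feasible point of Eq. (1). With probability at least $1-\delta$, the objective value of this point exceeds the optimum by at most $\varepsilon C/\gamma$. The number of operations is*

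$$\tilde O\Big(\big(m+nR^2\varepsilon^{-2}\log(2/\delta)\big)\big(n+\varepsilon^{-4}\big)\Big).$$

The bound does not depend on $\mathbf v$, $N$, $C$ or $\gamma$. For example, with constant $\delta$ and $m\ge n^{5/2}$, we obtain a gap of $n^{-1/4}C/\gamma$ in $\tilde O(mn)$ operations. Up to logarithmic factors, this is the cost of writing down the polynomial LP.

To prove Thm. 1, we begin with one example and one classifier. If the adversary deletes the set $S$, then

$$g_{i,[n]\setminus S}(\mathbf w,b)=g_{i,[n]}(\mathbf w,b)+\sum_{j\in S}\Big(y_iw_jx_{i,j}-\frac{\gamma v_j}{P}\Big).\tag{2}$$

Maximizing this over $v(S)\le N$ is a knapsack problem in which every profit is at most $C$. We prove the following in Sec. 3.

**Theorem 2.** *Given real profits $p_j\le1$ and weights $v_j\ge0$ for $j\in[n]$, a capacity $N\ge0$ and $\varepsilon\in(0,1)$, a deterministic algorithm finds, in $\tilde O(n+\varepsilon^{-4})$ operations, a set $S$ with*

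$$v(S)\le N\qquad\text{and}\qquad p(S)\ge\max_{v(S')\le N}p(S')-\varepsilon .$$

### 2.3. Limits of Approximation

Three simple facts put Thm. 1 in context.

**Proposition 1.** *Consider instances with $\|\mathbf x_i\|_\infty\le1$.*

*(a) The gap of the polynomial LP can be arbitrarily close to $C/\gamma$.*

*(b) Approximating the value of Eq. (1) within $\varepsilon C/\gamma$ is NP-hard when $\varepsilon$ is given in binary.*

*(c) For even $m$, there is an input on which any algorithm that always returns a feasible point must read $m(n-\varepsilon)$ entries of the data to achieve the gap $\varepsilon C/\gamma$.*

*Proof.* Take a knapsack instance with $n-1$ items and profits in $[0,1)$. Set $C=1$, $\gamma=n$, $x_n=0$, and $x_j=p_j+\gamma v_j/P$ for $j<n$. Choose $v_n>N$ large enough that every $x_j\le1$. Train on $(\mathbf x,+1)$ and $(-\mathbf x,-1)$.

Both losses are non-increasing in each $w_j$. By this, symmetry and convexity, $\mathbf w=\mathbf 1$ and $b=0$ are optimal. At this point $g_{i,[n]}>0$. By Eq. (2), the value of Eq. (1) is $(g_{i,[n]}+\mathrm{OPT})/\gamma$, where $\mathrm{OPT}$ is the knapsack optimum. This proves (b). The polynomial LP has the same value with the fractional optimum in place of $\mathrm{OPT}$. Two items of weight $1$ and profit close to $1$, with $N$ just below $2$, prove (a).

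For (c), take $N=0$, $\mathbf v=\mathbf1$, $C=1$ and $\gamma=2n$, with equally many copies of $(\mathbf 1,+1)$ and $(-\mathbf 1,-1)$. The optimal average slack is $\gamma-n$. Suppose that $k$ entries are read. The output must remain feasible when all other entries are replaced by zero, so its average slack is at least $\gamma-k/m$. ∎

## 3. Solving the Adversary's Problem

We discard items with non-positive profit and take all remaining items of weight zero. We may therefore assume that $p_j\in(0,1]$, that $v_j>0$, and that the items do not all fit. For a real number $u$, let $\|u\|$ be its distance to the nearest integer. Throughout this section,

$$\eta=\frac1{\lceil35/\varepsilon\rceil},\qquad T=\frac2\eta,\qquad L=\lceil\log_2(4nT)\rceil,\qquad B=1024L^3,\qquad\Lambda=64LB .$$

### 3.1. Exchanges with the Greedy Solution

Sort the items by decreasing $p_j/v_j$. Let $G$ be the longest prefix that fits, and let $\lambda$ be the ratio $p_j/v_j$ of the next item. We call $G$ and its complement the two *sides*. Define

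$$(a_j,\omega_j)=\begin{cases}(-p_j,-v_j)&j\in G\\(p_j,v_j)&j\notin G\end{cases}\qquad\text{and}\qquad c_j=\lambda\omega_j-a_j\ge0 .$$

A set of items $X$, called an *exchange*, represents the solution $G\triangle X$. Its profit is $p(G)+a(X)$, and it is *feasible* if $\omega(X)\le N-v(G)$. Note that $\lambda\omega(X)=a(X)+c(X)$ and $\lambda(N-v(G))<1$.

Fix an optimal exchange $E^*$ and put $t=a(E^*)$. Then $0\le t\le1$ and $c(E^*)\le1$. Let $c^*=\max\{c(E^*),\eta\}$. Call $X$ *good* if it is feasible, $a(X)\ge t-2\eta$ and $c(X)\le c^*$. The exchange $E^*$ is good. Moreover,

$$t-2\eta\le a(X)\le t-\eta\ \text{ and }\ c(X)\le c^*\quad\Longrightarrow\quad X\text{ is good},\tag{3}$$

because these conditions give $\lambda\omega(X)\le t+c(E^*)=\lambda\omega(E^*)$.

From now on, $E$ denotes a good exchange that minimizes $p(E)$. It is used only in the analysis.

### 3.2. One Frequency Suffices

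Suppose that $p(E)>16\Lambda$. Let $M$ and $D$ be the integer powers of two with $M/2<p(E)\le M$ and $D/2<c^*\le D$. Thus $16\Lambda<M<2n$. Define

$$s_j=\max\Big\{\frac{p_j}M,\frac{c_j}{16D}\Big\},\qquad A=\Big\{j:s_j=\frac{p_j}M\Big\},\qquad\Delta(\theta)=\sum_{j=1}^n\big[\|\theta p_j\|-\Lambda s_j\big]_+ .$$

We have $s(E)\le17/16$ and $p(E\setminus A)\le M/16$. Since $|a(E)|\le1$, the items of $E$ on each side have total profit at least $M/4-1/2$. Hence

$$p(A\cap G)\ge M/8\qquad\text{and}\qquad p(A\setminus G)\ge M/8.\tag{4}$$

**Lemma 1.** *If $p(E)>16\Lambda$, then $\Delta(\theta)<\Lambda/4$ for some $\theta\in[1/2,T]$.*

*Proof.* Assume otherwise. We construct a good exchange $X$ with $p(X)<p(E)$.

Put $\mu=M/(8\Lambda)$ and $\theta_0=1/(4\mu)=2\Lambda/M$. Note that $2\le\mu<n/(4\Lambda)$. For $\theta\in[\theta_0,1/2]$, each $j\in A$ contributes at least $\Lambda p_j/M$ to $\Delta(\theta)$. By Eq. (4), we therefore have $\Delta(\theta)\ge\Lambda/4$ on all of $[\theta_0,T]$.

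*Coloring.* Give each item one of $L$ colors, independently and uniformly. Let $\Delta_k$ be the part of $\Delta$ contributed by color $k$. For fixed $\theta\in[\theta_0,T]$, this is a sum of independent terms in $[0,1]$ with mean at least $16B$. By Chernoff's bound, it is below $8B$ with probability at most $e^{-2B}$. Take a union bound over the colors and over a $1/n$-net of at most $nT+1$ frequencies. Since each $\Delta_k$ is $n$-Lipschitz, some coloring satisfies

$$\Delta_k(\theta)\ge8B-1\ge2B\qquad\text{for all }k\in[L]\text{ and }\theta\in[\theta_0,T].$$

*Blocks.* For any such $k$ and $\theta$, we claim that color $k$ contains $B$ disjoint sets $U$, called *blocks*, with

$$\|\theta a(U)\|\ge\tfrac1{16},\qquad s(U)\le\tfrac1{2\Lambda},\qquad p(U)\le\mu.\tag{5}$$

Let $e_j\in[-1/2,1/2]$ be $\theta a_j$ minus a nearest integer. The items of color $k$ with $|e_j|>\Lambda s_j$ satisfy $\sum|e_j|\ge2B$. Keep those for which $e_j$ has one chosen sign, so that $\sum|e_j|\ge B$.

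An item with $|e_j|\ge1/16$ forms a block by itself. Gather the other items until $\sum|e_j|$ lies in $[1/16,1/8)$. Such a set has $s(U)\le1/(8\Lambda)$, and so $p(U)\le\mu$. In both cases Eq. (5) holds. Each block uses at most $1/2$ of the total $\sum|e_j|$, so $B$ blocks can be formed.

*Choosing the blocks.* Start with no blocks. In round $k$, look for $\theta_k\in[\theta_0,T]$ such that the blocks chosen so far satisfy $\sum_U\|\theta_ka(U)\|^2<L$. If there is none, stop. Otherwise, add $B$ blocks of color $k$ for the frequency $\theta_k$.

Suppose that $L$ rounds are completed. Define $\psi_k(\theta)=(\sum_U\|\theta a(U)\|^2)^{1/2}$, where the sum is over the blocks of round $k$. This function is even and subadditive. It satisfies $\psi_k(\theta_k)\ge\sqrt B/16$, and $\psi_k(\theta_l)<\sqrt L$ for $l>k$. Consider $\phi=\sum_l\sigma_l\theta_l$ with a nonzero $\boldsymbol\sigma\in\{-1,0,1\}^L$, and let $k$ be the first index with $\sigma_k\ne0$. Then

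$$|\phi|\,\mu\sqrt B\ \ge\ \psi_k(\phi)\ \ge\ \frac{\sqrt B}{16}-L\sqrt L\ =\ \frac{\sqrt B}{32}.$$

The $2^L$ subset sums of $\theta_1,\dots,\theta_L$ are thus $1/(32\mu)$ apart. They lie in $[0,LT]$, so $2^L\le32\mu LT+1\le nT+1$. This contradicts the definition of $L$.

The process therefore stops with disjoint blocks $U_1,\dots,U_h$, where $1\le h\le LB$. Writing $u_i=a(U_i)$, we have $|u_i|\le\mu$ and

$$\sum_{i=1}^h\|\theta u_i\|^2\ge L\qquad\text{for all }\theta\in[\theta_0,T].\tag{6}$$

The union $\bar U$ of the blocks satisfies $s(\bar U)\le LB/(2\Lambda)=1/128$.

*A random exchange.* Let $z=t-3\eta/2$. Then $|z-a(\bar U)/2|\le1+M/256$. By Eq. (4), we can gather items of $A\setminus\bar U$ from the appropriate side into a set $W$ such that

$$\beta:=a(W)+a(\bar U)/2-z\in[-1,1]\qquad\text{and}\qquad p(W)\le2+M/256\le M/128 .$$

Let $X$ consist of $W$ and of each block independently with probability $1/2$. Every outcome has $s(X)\le1/64$. Hence $p(X)\le M/64<p(E)$ and $c(X)\le D/4<c^*$. By Eq. (3), it remains to find an outcome with $|a(X)-z|<\eta/2=1/T$.

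*The Fourier estimate.* We use Selberg's minorant (see Vaaler, 1985),

$$f(x)=\frac{\sin^2(\pi x)}{\pi^2x^2(1-x^2)}=\int_{-1}^1\hat f(\zeta)\cos(2\pi\zeta x)\,d\zeta,\qquad\hat f(\zeta)=1-|\zeta|+\frac{\sin(2\pi|\zeta|)}{2\pi}.$$

The identity follows by direct integration. We have $0\le\hat f\le1$ on $[-1,1]$, and $f(x)\le0$ for $|x|\ge1$. So it suffices to prove that the following quantity is positive:

$$T\cdot\mathbb E\,f\big(T(a(X)-z)\big)=\int_{-T}^T\hat f(\theta/T)\cos(2\pi\theta\beta)\prod_{i=1}^h\cos(\pi\theta u_i)\,d\theta .$$

For $|\theta|\le\theta_0$, every cosine has its argument in $[-\pi/4,\pi/4]$, so the integrand is non-negative. For $|\theta|\le\theta_0/\sqrt h$, the integrand is at least

$$\tfrac78\cdot\tfrac1{\sqrt2}\cdot\big(1-\tfrac{\pi^2}{32}\big)>\tfrac13 .$$

The range $|\theta|\le\theta_0$ thus contributes at least $1/(6\mu\sqrt h)\ge1/(6\mu\Lambda)>2/(3n)$. On the remaining range we use $|\cos(\pi x)|\le e^{-\|x\|^2}$ and Eq. (6). The contribution there is at most $2Te^{-L}\le1/(2n)$ in absolute value. The integral is positive, which completes the proof. ∎

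Only $M$ and $D$ depend on the unknown set $E$ in the definition of $\Delta$. This lets us search for the frequency.

**Lemma 2.** *In $\tilde O(n+\eta^{-3})$ operations we can compute $O(L^2)$ numbers in $[1,T+1]$, one of which satisfies*

$$\sum_{j\in E}\|\theta p_j\|\le H,\qquad\text{where }H=17\Lambda.\tag{7}$$

*Proof.* We output $\theta=1$, which handles the case $p(E)\le16\Lambda$. For the other case, we try all $O(L^2)$ pairs of powers of two $M\in(16\Lambda,2n)$ and $D\in[\eta,1]$, and output at most one number for each pair. We describe the search for the correct pair. Let $\theta$ be given by Lemma 1.

An item $j\in A$ with $\|\theta p_j\|>3\Lambda p_j/M$ contributes more than $2\Lambda p_j/M$ to $\Delta(\theta)$. Such items have total profit less than $M/8\le p(A)/2$. Every other item of $A$ satisfies

$$|\theta-q/p_j|\le3\Lambda/M\tag{8}$$

for an integer $q\in[T]$. Here $q\neq0$ because $3\Lambda/M<1/2\le\theta$.

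For fixed $q$, the items of $A$ that satisfy Eq. (8) are consecutive in the order of profits. One of these $T$ runs has total profit above $p(A)/(2T)$. Lay out the items of $A$ in this order, as half-open segments of lengths $p_j$ that fill $[0,p(A))$. Mark the items whose segments contain a multiple of $p(A)/(2T)$. At most $2T$ items are marked, and the long run contains one of them.

Our candidates are the numbers $q/p_j\le T+1$ with $q\in[T]$ and $j$ marked. There are $O(T^2)$ of them, all are at least $1$, and one is within $3\Lambda/M$ of $\theta$.

Let $\hat s_j$ be the least power of two that is at least $\max\{s_j,1/n\}$. We output the candidate $\theta'$ that minimizes

$$\hat\Delta(\theta')=\sum_j\big[\|\theta'p_j\|-4\Lambda\hat s_j\big]_+ .$$

Moving $\theta$ by $3\Lambda/M$ changes $\|\theta p_j\|$ by at most $3\Lambda s_j$, so the minimum is below $\Lambda/4$. Since $\hat s(E)\le2(s(E)+1)\le33/8$,

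$$\sum_{j\in E}\|\theta'p_j\|\le4\Lambda\hat s(E)+\hat\Delta(\theta')\le17\Lambda .$$

It remains to bound the cost of evaluating $\hat\Delta$. Items with $\hat s_j>1$ contribute nothing, which leaves $O(L)$ values of $\hat s_j$. For each value, the summand is a piecewise linear function of $p_j$ with $O(T)$ pieces. After sorting and computing prefix sums, one evaluation takes $\tilde O(T)$ operations. ∎

### 3.3. From a Frequency to a Solution

We run the following procedure for each number produced by Lemma 2. Its running time does not depend on whether Eq. (7) holds. In analyzing its accuracy, we assume that it does.

Set $\Theta=\lceil\theta\rceil\le2\theta$ and $\kappa=\eta\theta/H<1$. Write $\theta a_j=q_j+e_j$, where the *tag* $q_j$ is a nearest integer to $\theta a_j$. Thus $|q_j|\le\Theta$. Round $e_j$ down to a *residual* $r_j$ in the set

$$\{0\}\cup\{\pm(\eta/n)(1+\kappa)^k:k=0,1,2,\dots\}.$$

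Then $0\le e_j-r_j\le\kappa|e_j|+\eta/n$. Define the *score* of an exchange by $\Phi(X)=q(X)+r(X)$. From the direction of the rounding and from Eq. (7),

$$\Phi(X)\le\theta a(X)\ \text{ for all }X,\qquad\Phi(E)\ge\theta\big(a(E)-2\eta\big),\qquad\sum_{j\in E}|r_j|\le3H.\tag{9}$$

The *type* of item $j$ is the pair $(q_j,r_j)$. The number of types is $\nu=O(\Theta L/\kappa)=\tilde O(1/\eta)$. We sort the items of each type by $\omega_j$ and store their prefix sums.

Call item $j$ *aligned* if $|r_j|\le\eta$. Let $E_1$ be the set of non-aligned items of $E$, and $E_2$ the set of aligned ones. With $K=3H/\eta$, we have

$$|E_1|\le K,\qquad|r(E_2)|\le3H,\qquad|q(E_2)|\le\theta+H+K\Theta\le3K\Theta.\tag{10}$$

We will find substitutes for $E_1$ and $E_2$ separately, using two known tools.

**Dynamic programming** (Kellerer & Pferschy, 2004; Axiotis & Tzamos, 2019). Suppose that items have integer keys taking $k$ distinct values, and that they are sorted by cost within each key. Given a bound $U$, we can build the following table in $\tilde O(kU)$ operations, beyond reading the items. For every set $Y$ with $\sum_{j\in Y}|\mathrm{key}_j|\le U$, the table holds a set with the same key sum and no larger cost.

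The table is indexed by the sums in $[-U,U]$ and is updated one key at a time. Each update is a $(\min,+)$-convolution with a convex sequence, computed by matrix searching (Aggarwal et al., 1987). Costs may also be pairs ordered lexicographically. Sets are stored through back pointers, along with any fixed number of additive totals.

**Parametric search** (Cohen & Megiddo, 1993; Toledo, 1992). Suppose that a concave piecewise linear function on a half-plane attains its maximum. Suppose also that it can be evaluated in $W$ operations, using only affine arithmetic on its argument and $k$ batches of independent comparisons. Then a maximizer can be found in $W(k\log W)^{O(1)}$ operations.

The set $E_2$ may be large, so we locate it with a linear program over the aligned items. For given $q_0$ and $r_0$, consider

$$\min_{0\le\tau_j\le1}\ \sum_j\omega_j\tau_j\quad\text{s.t.}\quad q_0\le\sum_jq_j\tau_j\le q_0+\Theta,\qquad\sum_jr_j\tau_j\ge r_0.\tag{11}$$

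**Lemma 3.** *After the sorting above, $\tilde O(\nu)$ operations suffice to decide whether Eq. (11) is feasible. If it is, they also suffice to find a feasible $\boldsymbol\tau$ and numbers $\alpha\ge0$ and $\beta$ such that, with $d_j=\omega_j-\alpha r_j-\beta q_j$:*

*(a) $\tau_j=1$ if $d_j<0$, and $\tau_j=0$ if $d_j>0$;*

*(b) $\sum_jr_j\tau_j=r_0$ if $\alpha>0$;*

*(c) at most two coordinates of $\boldsymbol\tau$ are fractional, and $Z=\{j:\tau_j=1\}$ is given as a prefix of each type.*

*Proof.* To test feasibility, merge the variables of each type into one bounded variable. The question is then whether a sum of at most $\nu$ segments in the plane meets a possibly unbounded rectangle. Sorting the segments by direction gives the boundary of their sum. This answers the question and yields a solution in $\tilde O(\nu)$ operations.

While three of the merged variables lie strictly between their bounds, move them in a direction that preserves both sums, until one reaches a bound. After at most $\nu$ moves, at most two such variables remain.

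If Eq. (11) is feasible, its dual is to maximize

$$\alpha r_0+\min\{\beta q_0,\beta(q_0+\Theta)\}+\sum_j\min\{0,\ \omega_j-\alpha r_j-\beta q_j\}$$

over $\alpha\ge0$ and $\beta\in\mathbb R$. We evaluate this function with one binary search for each type. This takes $\tilde O(\nu)$ operations and $O(L)$ batches of comparisons. Parametric search finds a maximizer in $\tilde O(\nu)$ operations.

By complementary slackness, the optimal $\boldsymbol\tau$ are the feasible points that satisfy (a) and (b) and, if $\beta\ne0$, have $\sum_jq_j\tau_j$ at the corresponding end of its interval. The undetermined variables are those with $d_j=0$. They form a consecutive run in each type. Merge each run into one variable, apply the planar procedure again, and fill each run in order. This gives (c). ∎

**Lemma 4.** *In $\tilde O(\eta^{-4})$ further operations we can list $\tilde O(\eta^{-2})$ sets of aligned items, represented implicitly with their totals $\omega$ and $\Phi$. One of them, $X_2$, satisfies*

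$$\omega(X_2)\le\omega(E_2)\qquad\text{and}\qquad\Phi(X_2)\ge\Phi(E_2)-30\theta\eta .$$

*Proof.* Let $q_0$ range over the multiples of $\Theta$ in $[-4K\Theta,3K\Theta]$, and $r_0$ over the multiples of $\eta\Theta$ in $[-4H,3H]$. There are $\tilde O(\eta^{-2}/\Theta)$ pairs. For each pair that makes Eq. (11) feasible, we apply Lemma 3.

Give aligned item $j$ the key $-q_j$ if $j\in Z$, and the key $q_j$ otherwise. Consider an integer $u$ with $|u|\le3\Theta$ that is the key sum of some set. Among the sets with key sum $u$, we seek a set $Y_u$ that minimizes $(\sum_{j\in Y}|d_j|,\ |Y|)$ lexicographically. We add $Z\triangle Y_u$ to the list.

We first show that every minimizer has at most $5\Theta$ items. It has no nonempty subset with key sum zero, since such a subset could be removed. Order its items by taking a positive key when the current sum is below $u$, and a negative key when it is above $u$. The partial sums, including the initial zero, are distinct integers in

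$$[\min\{0,u-\Theta\},\ \max\{0,u+\Theta\}].$$

Hence $|Y_u|\le2\Theta+|u|\le5\Theta$.

It therefore suffices to keep the $5\Theta$ cheapest items of each key. Each type supplies two lists already sorted by $|d_j|$, one inside $Z$ and one outside. Merging these with heaps extracts the required items in $\tilde O(\nu+\Theta^2)$ operations. Dynamic programming with $U=5\Theta^2$ then finds all the sets $Y_u$ in $\tilde O(\Theta^3)$ operations. Since $\Theta=O(1/\eta)$, the total cost is

$$\tilde O\big(\eta^{-2}\Theta^{-1}(\nu+\Theta^3)\big)=\tilde O(\eta^{-4}).$$

We turn to accuracy. By Eq. (10) and $8\eta\Theta\le24\le H$, one of the pairs satisfies

$$q_0\le q(E_2)\le q_0+\Theta,\qquad r(E_2)-8\eta\Theta<r_0\le r(E_2)-7\eta\Theta .$$

For this pair, the indicator vector of $E_2$ is feasible in Eq. (11). Put $u=q(E_2)-q(Z)$. This is the key sum of $Z\triangle E_2$, and Lemma 3(c) gives $|u|\le3\Theta$. Let $X_2=Z\triangle Y_u$. Then $q(X_2)=q(E_2)$.

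By Lemma 3(a), every set $Y$ of aligned items satisfies $d(Z\triangle Y)=d(Z)+\sum_{j\in Y}|d_j|$. The choice of $Y_u$ thus gives $d(X_2)\le d(E_2)$. Also, the indicator of $X_2$ differs from $\boldsymbol\tau$ in at most $5\Theta+2$ coordinates, so

$$\Big|r(X_2)-\sum_jr_j\tau_j\Big|\le7\eta\Theta .$$

If $\alpha>0$, this bound and Lemma 3(b) imply $r(X_2)\le r(E_2)$. So for every $\alpha\ge0$,

$$\omega(X_2)=d(X_2)+\alpha r(X_2)+\beta q(X_2)\le\omega(E_2).$$

Finally, $r(X_2)\ge r_0-7\eta\Theta\ge r(E_2)-15\eta\Theta$. Together with $\Theta\le2\theta$, this gives the bound on the score. ∎

*Proof of Theorem 2.* We first find a substitute for $E_1$. Put $\zeta=\eta\theta/K$. Give each non-aligned item the key $\lfloor(q_j+r_j)/\zeta\rfloor$ and the cost $\omega_j$. There are at most $\nu$ distinct keys, each of absolute value $O(K/\eta)$. Since $|E_1|\le K$, we may apply dynamic programming with $U=O(K^2/\eta)=\tilde O(\eta^{-3})$. This takes $\tilde O(n+\eta^{-4})$ operations. The table contains a set $X_1$ with the same key sum as $E_1$ and with $\omega(X_1)\le\omega(E_1)$. Since the keys were rounded down,

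$$\Phi(X_1)\ge\Phi(E_1)-K\zeta=\Phi(E_1)-\theta\eta .$$

Now consider unions of one set from this table and one set from Lemma 4. Among the feasible unions, we select one of largest score. Sorting one list by $\omega$ and storing prefix maxima of $\Phi$ lets us do this in $\tilde O(\eta^{-3})$ operations. The union $X_1\cup X_2$ is feasible because $\omega(X_1\cup X_2)\le\omega(E)$. By Eq. (9), the selected exchange $X$ satisfies

$$\theta a(X)\ge\Phi(X)\ge\Phi(E)-31\theta\eta\ge\theta\big(a(E)-33\eta\big)\ge\theta(t-35\eta).$$

Thus $a(X)\ge t-\varepsilon$.

We reconstruct the selected exchange for each frequency of Lemma 2 that yields a feasible union. We return $G\triangle X$ for the one with the largest $a(X)$. There are $O(L^2)$ frequencies, and each costs $\tilde O(n+\eta^{-4})$ operations. ∎

## 4. Solving the Learning Problem with the Perceptron

We now return to Eq. (1). Apply Thm. 2 to the profits in Eq. (2), divided by $C$, with accuracy $\varepsilon/3$. For any example $i$ and any classifier with $\|\mathbf w\|_\infty\le C$, this gives an admissible set $J$ with

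$$g_{i,J}(\mathbf w,b)\ge\max_{J'}g_{i,J'}(\mathbf w,b)-\varepsilon C/3.\tag{12}$$

We call this procedure the *approximate adversary*.

### 4.1. Perceptron with an Approximate Adversary

Let $F=\frac1m\sum_i\ell_i$. The bias is unconstrained in Eq. (1), so we first locate it. Put $\Gamma=\gamma v([n])/P$ and $\rho=CR\sqrt n$. We can write $\ell_i(\mathbf w,b)=[\Gamma+u_i(\mathbf w)-y_ib]_+$, where

$$u_i(\mathbf w)=\max_{J\text{ admissible}}\Big(-\frac{\gamma\,v([n]\setminus J)}P-y_i\sum_{j\in J}w_jx_{i,j}\Big).$$

Every term of the maximum is at most $\rho$, and the term for $J=[n]$ is at least $-\rho$. For fixed $\mathbf w$, the function $F$ is convex, piecewise linear and bounded below in $b$, so it is minimized at a breakpoint $y_i(\Gamma+u_i(\mathbf w))$. Some optimal classifier therefore has $|b-b_0|\le\rho$ for one of the values $b_0=\pm\Gamma$. We run the following procedure for both.

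Write $b=b_0+Rb'$ and $\mathbf z=(\mathbf w,b')$. Restrict $\mathbf z$ to the box

$$[-C,C]^n\times[-C\sqrt n,\,C\sqrt n],$$

whose Euclidean radius is $C\sqrt{2n}$. In these coordinates, each $g_{i,J}$ is affine with gradient norm at most $\sqrt2R$.

Start from $\mathbf z_1=\mathbf0$ and run for

$$m'=\Big\lceil9nR^2\varepsilon^{-2}\big(2+6\sqrt{\ln(1/\delta)}\big)^2\Big\rceil$$

rounds. In round $k$, draw $i_k$ uniformly from $[m]$, and obtain $J_k$ from the approximate adversary at $\mathbf z_k$. Take a subgradient step of size $C\sqrt n/(R\sqrt{m'})$ on $f_k=[g_{i_k,J_k}]_+$, and project onto the box.

We have $f_k\le\ell_{i_k}$ everywhere, and Eq. (12) gives $f_k(\mathbf z_k)\ge\ell_{i_k}(\mathbf z_k)-\varepsilon C/3$. With this step size, the regret of online gradient descent is at most the product of the radius, the gradient bound and $\sqrt{m'}$ (Zinkevich, 2003). Hence, for every $\mathbf z^*$ in the box,

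$$\sum_{k=1}^{m'}\big(\ell_{i_k}(\mathbf z_k)-\ell_{i_k}(\mathbf z^*)\big)\le2\rho\sqrt{m'}+m'\varepsilon C/3.\tag{13}$$

### 4.2. Converting to a Feasible Point

*Proof of Theorem 1.* Consider a run whose box contains an optimal classifier $\mathbf z^*$. Each summand in Eq. (13) lies in $[-4\rho,4\rho]$. Given the earlier rounds, its expectation is $F(\mathbf z_k)-F(\mathbf z^*)$. Let $\bar{\mathbf z}$ be the average of $\mathbf z_1,\dots,\mathbf z_{m'}$. By convexity and the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

$$F(\bar{\mathbf z})-F(\mathbf z^*)\le\frac{\varepsilon C}3+\frac{\rho\,\big(2+6\sqrt{\ln(1/\delta)}\big)}{\sqrt{m'}}\le\frac{2\varepsilon C}3 .$$

For each $i\in[m]$, call the approximate adversary at $\bar{\mathbf z}$ to obtain a set $J$, and put

$$\xi_i=\big[g_{i,J}(\bar{\mathbf z})+\varepsilon C/3\big]_+ .$$

By Eq. (12), $\ell_i(\bar{\mathbf z})\le\xi_i\le\ell_i(\bar{\mathbf z})+\varepsilon C/3$. The resulting point is thus feasible in Eq. (1) for every outcome of the sampling. On the event above, its objective value is at most $(F(\mathbf z^*)+\varepsilon C)/\gamma$.

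We construct this point for both values of $b_0$ and return the better one. The running time is dominated by $2(m+m')$ calls to the approximate adversary, each of which costs $\tilde O(n+\varepsilon^{-4})$ operations. ∎

## 5. Conclusions

For instances in the unit cube and arbitrary non-negative feature values, the gap $C/\gamma$ can be reduced to $\varepsilon C/\gamma$. When $m\ge nR^2/\varepsilon^2$, $\varepsilon\ge n^{-1/4}$ and the confidence is fixed, this takes $\tilde O(mn)$ operations. By Proposition 1(c), no algorithm that guarantees feasibility can avoid $\Omega(mn)$ operations in the worst case over the unit cube.

Our guarantee comes from an algorithm, and we do not provide a single compact LP that attains it. We have not optimized the constants or the logarithmic factors, which are large, and we report no experiments. Two questions remain open: whether the exponent in $\varepsilon^{-4}$ can be lowered, and how far the term $nR^2/\varepsilon^2$ can be reduced for smaller samples.

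## References

Aggarwal, A., Klawe, M., Moran, S., Shor, P., & Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2.

Axiotis, K., & Tzamos, C. (2019). Capacitated dynamic programming: Faster knapsack and graph algorithms. *Proceedings of ICALP*.

Bienstock, D. (2008). Approximate formulations for 0-1 knapsack sets. *Operations Research Letters*, 36.

Bringmann, K. (2024). Knapsack with small items in near-quadratic time. *Proceedings of STOC*.

Cesa-Bianchi, N., Conconi, A., & Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113.

Chen, L., Lian, J., Mao, Y., & Zhang, G. (2024). A nearly quadratic-time FPTAS for knapsack. *Proceedings of STOC*.

Chen, L., Lian, J., Mao, Y., & Zhang, G. (2026). From convolution to knapsack approximation. arXiv:2611.22809.

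Cohen, E., & Megiddo, N. (1993). Maximizing concave functions in fixed dimension. In *Complexity in Numerical Optimization*. World Scientific.

Dekel, O., & Shamir, O. (2008). Learning to classify with missing and corrupted features. *Proceedings of ICML 25*.

Dekel, O., Shamir, O., & Xiao, L. (2010). Learning to classify with missing and corrupted features. *Machine Learning*, 81.

Deng, M., Jin, C., & Mao, X. (2023). Approximating knapsack and partition via dense subset sums. *Proceedings of SODA*.

Eisenbrand, F., & Weismantel, R. (2020). Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16.

Globerson, A., & Roweis, S. (2006). Nightmare at test time: Robust learning by feature deletion. *Proceedings of ICML 23*.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8.

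Jin, C. (2019). An improved FPTAS for 0-1 knapsack. *Proceedings of ICALP*.

Jin, C. (2024). 0-1 knapsack in nearly quadratic time. *Proceedings of STOC*.

Kellerer, H., & Pferschy, U. (2004). Improved dynamic programming in connection with an FPTAS for the knapsack problem. *Journal of Combinatorial Optimization*, 8.

Li, W., & Lee, J. (2020). A faster FPTAS for knapsack problem with cardinality constraint. arXiv:1902.00919.

Mao, X. (2024). $(1-\epsilon)$-approximation of knapsack in nearly quadratic time. *Proceedings of STOC*.

Polak, A., Rohwedder, L., & Węgrzycki, K. (2021). Knapsack and subset sum with small items. *Proceedings of ICALP*.

Toledo, S. (1992). Maximizing non-linear concave functions in fixed dimension. *Proceedings of FOCS*.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML 20*.
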